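\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Bx}{Box}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\XX}{\mathfrak X}
\newcommand{\cA}{\mathcal A}
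\newcommand{\cB}{\mathcal B}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scalarp}[1]{\langle#1\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{\sffamily Necessary and sufficient conditions for the linear convergence of the method of Bregman projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Legendre functions for which the method of Bregman projections converges Q-linearly, locally uniformly in the data: they are exactly those whose gradient is locally quasiconformal. For these functions the greedy, random, and adaptive random methods converge Q-linearly on every linearly regular convex feasibility problem, and we find the sharp exponent of the regularity constant in the rate. Conversely, any uniform rate, under any control, for just two matrices in general position forces quasiconformality. For a single affine problem we give the exact local rate and a rank criterion for Q-linear convergence, covering all $p$-norms and all functions with analytic conjugate. These results extend a theorem of Kostic and Salzo, and correct it when the Hessian is rank deficient.
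\end{abstract}

\section{Introduction}

Bregman \cite{BRE} proposed to find a common point of convex sets by projecting onto one set at a time with respect to
\begin{equation}
D(z,x)=\phi(z)-\phi(x)-\scalarp{z-x,\nabla\phi(x)},
\end{equation}
where $\phi$ is a convex function on a Euclidean space $X$. For $\phi=\norm{\cdot}^2/2$ the projections are orthogonal, and their linear rate is controlled by the regularity constant of the sets \cite{BB96,NRP}. In particular, for a linear system the rate does not depend on the right-hand side. We ask which functions $\phi$ share this behavior, at least on compact sets.

We adopt the framework of Kostic and Salzo \cite{KS}. Let $(C_i)_{i\in I}$ be a possibly uncountable family of closed convex subsets of $X$.

\begin{problem}[Deterministic]\label{P1}
Find a point of $C=\bigcap_{i\in I}C_i$.
\end{problem}

\begin{problem}[Stochastic]\label{P2}
Given an $I$-valued random variable $\xi$ with law $\mu$, and assuming that $i\mapsto C_i$ is measurable, find a point of $C=\{x\mid x\in C_\xi\text{ a.s.}\}$.
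\end{problem}

Set $U=\inte(\dom\phi)$ and $D_S(x)=\inf_{z\in S}D(z,x)$, and let $P_S(x)$ be the point attaining the infimum.

\begin{algorithm}[Bregman projections]\label{algo}
Starting from $x_0\in U$, for $k=0,1,\dots$ select $\xi_k\in I$ and set $x_{k+1}=P_{C_{\xi_k}}(x_k)$.
\end{algorithm}

The main result of \cite{KS} (Theorems 4.5, 4.9, and 4.13) states that $D_C(x_k)\to0$ Q-linearly under greedy, random, and adaptive random selection. It assumes that the sets are affine, that the conjugate $\phi^*$ is twice differentiable, and two technical conditions on $\nabla^2\phi^*$.

\subsection{Contribution}

We replace these assumptions by conditions that are both necessary and sufficient. We call $\nabla\phi$ \emph{$K$-quasiconformal} if the Hessian of $\phi$, in the sense of distributions, has condition number at most $K$ (Definition~\ref{def:qc}). Its size is unrestricted, so $\phi$ need not be twice differentiable, strongly convex, or Lipschitz smooth, even locally.

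\begin{itemize}
\item If $\nabla\phi$ is locally quasiconformal, the three methods converge globally Q-linearly on all linearly regular problems, affine or not. The rate has the form $1-c\gamma^{(K+1)/2}$, where $\gamma$ is the Euclidean regularity constant, and the exponent is optimal. See Theorem~\ref{thm:suff} and Remark~\ref{rmk:sharp}.
\item No other Legendre function has a locally uniform rate. Suppose that, for two invertible matrices in general position, some bounded number of row projections reduces the error by a fixed factor, locally uniformly in the starting point and the right-hand side. Then $\nabla\phi$ is locally quasiconformal. See Theorem~\ref{thm:main}, which is our main result.
\item For a fixed affine set $C$ and a fixed starting point, we characterize the Legendre functions that give a Q-linear rate for all affine families with solution set $C$ (Proposition~\ref{prop:angle}). For a fixed family, when $\phi^*$ has a weighted homogeneous principal part, we give a rank criterion and the exact local rate (Theorem~\ref{thm:affine}).
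\end{itemize}

Two comments relate this to \cite{KS}. 1) When $\nabla^2\phi^*$ at the solution is positive definite on the row space, Theorem~\ref{thm:affine} recovers their result without their uniform boundedness assumption, and shows that their local constant is exact. 2) They also allow rank deficient Hessians, and in that generality the statement is false. Example~\ref{ex:counter} satisfies all their hypotheses and has $D_C(x_k)\sim 9/(64k^2)$. The rank criterion supplies the missing condition.

\subsection{Related works}

For convex sets the closest result is due to Sch\"opfer and Lorenz \cite{SL}. They prove a linear rate for random projections onto finitely many boundedly linearly regular sets, when $\phi$ is strongly convex and is either piecewise linear-quadratic or Lipschitz smooth. Later analyses \cite{LDY,LW,TNL,ZCWZ} combine strong convexity with an error bound for $D$. These are sufficient conditions. They also admit nondifferentiable $\phi$, which we do not consider.

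Bargetz and Medjic \cite{BM} obtain a linear rate for two subspaces of a Banach space by assuming $D_C\le\kappa\max_iD_{C_i}$. They verify this inequality in $2$-convex and $2$-smooth spaces and exhibit two planes in $\ell_3^3$ that violate it. The influence of the local geometry of $\phi$ on Bregman proximal methods is studied in \cite{AIMM}. For recent sublinear bounds on entropic projections, see \cite{PEY,WAN}.

Convex functions with quasiconformal gradient were studied by Kovalev and Maldonado \cite{KM}. They characterize them by an angle condition on the gradient and by the roundness of the sublevel sets of $D(\cdot,x)$. The first step of Lemma~\ref{lm:comp} and the last step of Theorem~\ref{thm:main} are local versions of their implications, which we prove in the form needed here. The principal part of an analytic convex function, used in Proposition~\ref{prop:H2}, goes back to Schulz \cite{SCH}. As far as we know, the link between quasiconformality and projection methods is new.

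\subsection{Outline of the paper}

Section~\ref{sec:pre} collects definitions and standard facts. Section~\ref{sec:convex} proves the characterization by quasiconformality. Section~\ref{sec:affine} treats a fixed affine problem, and Section~\ref{sec:app} applies the results to specific functions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and basic background}

We write $d_S$ for the Euclidean distance to $S$. A proper closed convex function is \emph{Legendre} if it is essentially smooth and essentially strictly convex \cite[Sec.~26]{ROC}. The following assumption is always in force.
\begin{enumerate}[label=\textbf{H0}]
\item $n=\dim X\ge2$, $\phi$ is Legendre, $\dom\phi^*$ is open, and $C\cap U\ne\varnothing$.
\end{enumerate}

\begin{fact}[\cite{BB97,ROC}]\label{fact}
Let $x\in U$ and let $S$ be a closed convex set meeting $U$.
\begin{enumerate}
\item $\nabla\phi\colon U\to\dom\phi^*$ is a homeomorphism with inverse $\nabla\phi^*$, and $D(z,x)=\phi(z)+\phi^*(\nabla\phi(x))-\scalarp{z,\nabla\phi(x)}$.
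\item $D(\cdot,x)$ is convex and nonnegative, has compact sublevel sets, and vanishes only at $x$. Moreover, $D$ is continuous on $U\times U$.
\item $P_S(x)$ exists, is unique, and lies in $U$. For $z\in S$ one has $D(z,P_S(x))\le D(z,x)-D_S(x)$.
\item If $S$ is affine, equality holds in {\rm(iii)}, and $P_S(x)$ is the only $z\in S\cap U$ with $\nabla\phi(z)-\nabla\phi(x)\in(S-S)^\perp$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lm:compact}
Let $G\subset U$ be compact and $t>0$. Then $\{x\in U\mid \min_{z\in G}D(z,x)\le t\}$ is contained in a compact subset of $U$.
\end{lemma}
\begin{proof}
Choose $\varepsilon,\beta>0$ with $\abs\phi\le\beta$ on the closed $\varepsilon$-neighborhood of $G$. Let $z\in G$, $D(z,x)\le t$, and $y=\nabla\phi(x)$. Then $\phi^*(y)\ge\scalarp{z,y}+\varepsilon\norm y-\beta$. By Fact~\ref{fact}(i), $\varepsilon\norm y\le t+2\beta$ and $\phi^*(y)\le t+\beta+\scalarp{z,y}$. Since $\phi^*$ is closed, $y$ lies in a fixed compact subset of $\dom\phi^*$. Apply $\nabla\phi^*$.
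\end{proof}

\subsection{Set control schemes and regularity}

In Problem~\ref{P2} we delete a null set of indices so that $C\subset C_i$ for all $i$. If $I$ is finite, we delete all indices of probability zero. See \cite[Sec.~3.2]{KS} for this reduction and for measurability. To treat both problems together we put
\[
\M[h_i]=\sup_{i\in I}h_i\ \text{ in Problem~\ref{P1}},\qquad \M[h_i]=\EE[h_\xi]\ \text{ in Problem~\ref{P2}}.
\]
In Problem~\ref{P1}, ``almost all'' means ``all'' and expectations are to be ignored. Let $\XX_k$ be the $\sigma$-algebra generated by $x_0,\dots,x_k$. The controls are those of \cite{KS}; the third originates in \cite{GMMN}.
\begin{enumerate}[label=\textbf{C\arabic*}]
\item (Greedy, Problem~\ref{P1}.) $\xi_k$ maximizes $D_{C_i}(x_k)$, a maximizer being assumed to exist.
\item (Random, Problem~\ref{P2}.) The $\xi_k$ are independent with law $\mu$.
\item (Adaptive random, Problem~\ref{P2}.) Given $\XX_k$, the index $\xi_k$ has $\mu$-density proportional to $D_{C_i}(x_k)$, or law $\mu$ if $x_k\in C$.
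\end{enumerate}
Fact~\ref{fact}(iii) with $z=P_C(x_k)$ gives $D_C(x_{k+1})\le D_C(x_k)-D_{C_{\xi_k}}(x_k)$. Hence each control satisfies
\begin{equation}\label{eq:descent}
\EE[D_C(x_{k+1})\mid\XX_k]\le D_C(x_k)-\M[D_{C_i}(x_k)],
\end{equation}
where for \textbf{C3} we used $\EE[Z^2]/\EE[Z]\ge\EE[Z]$. The method \emph{has rate $\sigma$} if, almost surely,
\begin{equation}\label{eq:rate}
\EE[D_C(x_{k+1})\mid\XX_k]\le\sigma D_C(x_k)
\end{equation}
for all $k$. For $\gamma\in\left]0,1\right]$, a problem is \emph{$\gamma$-regular on $S$} if
\begin{equation}
(\forall x\in S)\qquad \M[d_{C_i}(x)^2]\ge\gamma\,d_C(x)^2 .
\end{equation}
This property does not involve $\phi$. Every affine problem is regular on $X$, by homogeneity and compactness of the unit sphere of $(C-C)^\perp$. A finite family is regular on bounded sets if $C$ has a point in the relative interior of all the nonpolyhedral $C_i$ \cite{BBL}.

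\subsection{Quasiconformal gradients}

\begin{definition}\label{def:qc}
Let $O\subset U$ be open and $K\ge1$. The map $\nabla\phi$ is \emph{$K$-quasiconformal on $O$} if, for all unit vectors $e,e'$,
\begin{equation}\label{eq:qc}
\partial_e^2\phi\le K\,\partial_{e'}^2\phi\quad\text{in the sense of distributions on }O.
\end{equation}
It is \emph{locally quasiconformal} if each point of $U$ has a neighborhood on which this holds for some $K$.
\end{definition}

See \cite{KM} for the connection with the usual notion; only \eqref{eq:qc} is used below. By a partition of unity, a locally quasiconformal gradient admits a single $K$ on a neighborhood of any compact subset of $U$.

\section{Convergence of the method of Bregman projections for convex sets}\label{sec:convex}

\subsection{Quasiconformality is sufficient}

Instead of comparing $D$ with a squared norm, we compare two values of $D(\cdot,x)$ with each other. Set
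\begin{equation}
\tau_K=\frac{K-1}{2\sqrt K},\qquad L_K=e^{\pi\tau_K},\qquad c_K=L_K^{-2(K+1)}=e^{-\pi(K^2-1)/\sqrt K}.
\end{equation}

\begin{lemma}\label{lm:comp}
Let $\nabla\phi$ be $K$-quasiconformal on the open ball of center $x$ and radius $R$. If $\norm u\le\norm v$ and $0<L_K\norm v<R$, then
\begin{equation}
D(x+u,x)\ge c_K\Big(\frac{\norm u}{\norm v}\Big)^{K+1}D(x+v,x).
\end{equation}
\end{lemma}
\begin{proof}
Mollifying $\phi$ and adding $\varepsilon\norm\cdot^2$ preserves \eqref{eq:qc} on a slightly smaller ball. The corresponding Bregman distances converge to $D$ because $\phi$ is $C^1$. So we may assume that $\phi$ is smooth, with positive definite Hessians of condition number at most $K$. We may also assume $u\neq0$. Let $h(w)=D(x+w,x)$ on a plane through $0$, $u$, and $v$, with polar coordinates $(r,\theta)$.

\emph{Step 1.} We have $\nabla h(w)=Hw$, where $H=\int_0^1\nabla^2h(sw)\,ds$ has condition number at most $K$. The Kantorovich inequality
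\[
\scalarp{Hw,w}\ge\frac{2\sqrt K}{K+1}\norm{Hw}\norm w
\]
therefore gives $\abs{h_\theta}\le\tau_K\,rh_r$. Thus $h$ is nondecreasing along rays and along the spirals $s\mapsto(re^{\tau_Ks},\theta\pm s)$. These spirals reach every direction with $s\le\pi$. Hence, within the ball,
\begin{equation}\label{eq:round}
L_K\norm w\le\norm{w'}\ \Rightarrow\ h(w)\le h(w').
\end{equation}

\emph{Step 2.} Let $F(r)$ be the mean of $h$ on the circle of radius $r$. The radial and tangential second derivatives satisfy $h_{rr}\le K(h_r/r+h_{\theta\theta}/r^2)$. Averaging gives $rF''\le KF'$. So $rF'-(K+1)F$ is nonincreasing and vanishes at $0$, and therefore $F(r)/r^{K+1}$ is nonincreasing. Using \eqref{eq:round} twice,
\[
h(u)\ge F\Big(\frac{\norm u}{L_K}\Big)\ge\Big(\frac{\norm u}{L_K^2\norm v}\Big)^{K+1}F(L_K\norm v)\ge c_K\Big(\frac{\norm u}{\norm v}\Big)^{K+1}h(v).\qedhere
\]
\end{proof}

\begin{theorem}[Global and local rates]\label{thm:suff}
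Suppose that $\nabla\phi$ is locally quasiconformal and let $G\subset U$ be compact. There exist a compact set $G'\subset U$, $K\ge1$, and $c\in\left]0,1\right]$, depending only on $\phi$ and $G$, with the following properties. Let the problem be $\gamma$-regular on $G'$, let $C\cap G\ne\varnothing$ and $x_0\in G$, and use any of the controls \textbf{C1}--\textbf{C3}.
\begin{enumerate}
\item The method has rate $1-c\gamma^{(K+1)/2}$.
\item Almost surely, $(x_k)$ converges R-linearly to a point of $C\cap U$.
\item Suppose that, near a point $z\in C\cap U$, $\nabla\phi$ is $K'$-quasiconformal and the problem is $\gamma'$-regular. Then \eqref{eq:rate} holds with $\sigma=1-c_{K'}(\gamma')^{(K'+1)/2}$ whenever $x_k$ is close enough to $z$.
\item If $U=X$ and the two hypotheses in {\rm(iii)} hold on all of $X$, the method has that rate from every starting point.
\end{enumerate}
\end{theorem}
\begin{proof}
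Let $t=1+\max_{G\times G}D$ and let $G'$ be the compact set from Lemma~\ref{lm:compact}. For $z\in C\cap G$, Fact~\ref{fact}(iii) gives $D(z,x_k)\le t$. Hence $x_k\in G'$ and $D_C(x_k)\le t$. Choose $K$ and $R$ such that $\nabla\phi$ is $K$-quasiconformal on the open $R$-neighborhood of $G'$, and set
\[
r=\frac{R}{2L_K},\qquad\beta=\min_{x\in G',\,\norm v=r}D(x+v,x)>0,\qquad c=c_K\min\{1,\beta/t\}.
\]

(i): Let $x=x_k\notin C$ and $\theta_i=d_{C_i}(x)/d_C(x)\in[0,1]$. If $d_C(x)\le r$, let $x+v$ be the orthogonal projection of $x$ onto $C$, so that $D(x+v,x)\ge D_C(x)$. Otherwise take any $v$ of norm $r$, so that $D(x+v,x)\ge(\beta/t)D_C(x)$.

In both cases $\norm{P_{C_i}(x)-x}\ge\theta_i\norm v$. Hence the segment $[x,P_{C_i}(x)]$ contains a point $x+u_i$ with $\norm{u_i}=\theta_i\norm v$. By convexity and Lemma~\ref{lm:comp},
\[
D_{C_i}(x)\ge D(x+u_i,x)\ge c_K\theta_i^{K+1}D(x+v,x)\ge c\,\theta_i^{K+1}D_C(x).
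\]
Jensen's inequality gives $\M[\theta_i^{K+1}]\ge\M[\theta_i^2]^{(K+1)/2}\ge\gamma^{(K+1)/2}$. Now apply \eqref{eq:descent}.

(ii): Choose $\sigma'<1$ larger than the rate in (i). Then $\sum_kD_C(x_k)/(\sigma')^k$ has finite expectation, so $D_C(x_k)$ decays geometrically almost surely. Convexity and Lemma~\ref{lm:comp} give
\[
(\forall z\in X)\qquad D(z,x_k)\ge c_K\beta\min\{1,\norm{z-x_k}/r\}^{K+1}.
\]
For $z=x_{k+1}$ and for $z=P_C(x_k)$ the left side is at most $D_C(x_k)$. So $\norm{x_{k+1}-x_k}$ and $d_C(x_k)$ decay geometrically, and the limit lies in $C\cap G'$.

(iii)--(iv): Here $\nabla\phi$ is $K'$-quasiconformal on a ball around $x_k$ of radius greater than $L_{K'}d_C(x_k)$. The first case of the proof of (i) applies, with constant $c_{K'}$.
\end{proof}

\begin{remark}[The exponent is optimal]\label{rmk:sharp}
Let $\phi=\norm\cdot^{K+1}/(K+1)$. Its Hessian has eigenvalues $K\norm x^{K-1}$ and $\norm x^{K-1}$, so $\nabla\phi$ is $K$-quasiconformal on $X$. Moreover, $D_S(0)=d_S(0)^{K+1}/(K+1)$. Take two equally likely hyperplanes meeting at an angle $2\alpha\le\pi/2$, with $x_0=0\notin C$ on the bisector of that angle. Both problems are $\gamma$-regular with $\gamma=\sin^2\alpha$. By Fact~\ref{fact}(iv), every control gives
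\[
D_C(x_1)=(1-\gamma^{(K+1)/2})D_C(x_0).
\]
For $K=1$ we have $c_K=1$, and (iv) is the classical rate $1-\gamma$.
\end{remark}

\subsection{Quasiconformality is necessary}

A basis $\cA=(a_1,\dots,a_n)$ of $X$ and a point $x_\star\in U$ define the hyperplanes
\begin{equation}\label{eq:hyper}
C_i=\{z\mid\scalarp{a_i,z-x_\star}=0\},\qquad i=1,\dots,n,
\end{equation}
whose intersection is $\{x_\star\}$. Algorithm~\ref{algo} is then the Bregman--Kaczmarz method for a square system.

\begin{definition}
The basis $\cA$ is \emph{contractive} on an open set $O\subset U$ if there are $N\in\N$ and $\sigma\in\left]0,1\right[$ such that, for all $x_0,x_\star\in O$, some sequence of $N$ projections onto the sets \eqref{eq:hyper} gives $D(x_\star,x_N)\le\sigma D(x_\star,x_0)$. Two bases are \emph{in general position} if $\{0\}$ and $X$ are the only subspaces spanned by a subset of each.
\end{definition}

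For example, the canonical basis of $\R^n$ and the rows of any invertible matrix without zero entries are in general position. Contractivity is a weak requirement. It follows from any bound $\EE[D(x_\star,x_k)]\le\varepsilon_kD(x_\star,x_0)$ valid for all $x_0,x_\star\in O$ with $\varepsilon_k\to0$, whatever the control.

For a compact convex set $S$, write $\{\scalarp{a_i,w}\mid w\in S\}=[\alpha_i,\beta_i]$ and $\ell_i=\beta_i-\alpha_i$. For $\eta\in[0,1/2]$ define
\[
\Bx^\cA_\eta(S)=\{w\mid \alpha_i+\eta\ell_i\le\scalarp{a_i,w}\le\beta_i-\eta\ell_i\ \text{ for all }i\}.
\]
Put also $S(x,s)=\{w\mid D(x+w,x)\le s\}$. The first lemma says that no control makes much progress when the solution lies well inside the bounding box of a small Bregman ball.

\begin{lemma}\label{lm:trap}
Let $x_0\in U$, $s>0$, and $\eta\in\left]0,1/2\right]$. Let $x_\star=x_0+w_\star\in U$ with $w_\star\in\Bx_\eta^\cA(S(x_0,s))$. Then any $N$ projections onto the sets \eqref{eq:hyper} satisfy
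\[
D(x_\star,x_N)\ge D(x_\star,x_0)-(1+1/\eta)^Ns.
\]
\end{lemma}
\begin{proof}
Write $\nabla\phi(x_k)-\nabla\phi(x_0)=\sum_j\lambda_{k,j}a_j$ and set $r_k=\sum_j\ell_j\abs{\lambda_{k,j}}$. For $w\in S(x_0,s)$ and $z=x_0+w$, Fact~\ref{fact}(i) gives
\[
D(x_\star,x_k)-D(x_\star,x_0)=D(z,x_k)-D(z,x_0)+\scalarp{z-x_\star,\nabla\phi(x_k)-\nabla\phi(x_0)}.
\]
Since $D(x_\star,x_k)$ is nonincreasing,
\begin{equation}\label{eq:trap}
0\ge D(x_\star,x_k)-D(x_\star,x_0)\ge-s+\sum_j\lambda_{k,j}\scalarp{a_j,w-w_\star}.
\end{equation}
Note that $\abs{\scalarp{a_j,w-w_\star}}\le\ell_j$.

By Fact~\ref{fact}(iv), step $k$ changes only the coefficient of index $i=\xi_k$. Choose $w$ maximizing or minimizing $\scalarp{a_i,\cdot}$ on $S(x_0,s)$, so that $\lambda_{k+1,i}\scalarp{a_i,w-w_\star}\ge\eta\ell_i\abs{\lambda_{k+1,i}}$. Then \eqref{eq:trap} at time $k+1$ yields $\eta\ell_i\abs{\lambda_{k+1,i}}\le s+r_k$. Therefore
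\[
s+r_{k+1}\le(1+1/\eta)(s+r_k).
\]
Since $r_0=0$ and the right side of \eqref{eq:trap} is at least $-(s+r_k)$, the claim follows.
\end{proof}

The second lemma says that a convex set comparable with its bounding boxes in two bases is comparable with a ball centered at the origin.

\begin{lemma}\label{lm:box}
Let $\cA,\cB$ be in general position and let $(\Gamma_\eta)_{0<\eta\le1/2}$ be positive numbers. There is $\kappa\ge1$ with the following property. If a compact convex set $S\ni0$ satisfies
\begin{equation}\label{eq:box}
(\forall\eta\in\left]0,1/2\right])\qquad\Bx^\cA_\eta(S)\cup\Bx^\cB_\eta(S)\subset\Gamma_\eta S,
\end{equation}
then $v\in S$ and $\kappa\norm u\le\norm v$ imply $u\in S$.
\end{lemma}
\begin{proof}
Suppose not. Since \eqref{eq:box} is scale invariant, there are sets $S_k$ satisfying it, with $\max_{S_k}\norm\cdot=1$, and points $u_k\notin S_k$ with $u_k\to0$. Choose unit vectors $\nu_k$ with $\scalarp{\nu_k,\cdot}\le\scalarp{\nu_k,u_k}$ on $S_k$. By the Blaschke selection theorem we may assume that $S_k\to S$ in the Hausdorff metric and $\nu_k\to\nu$. Then $0\in S\ne\{0\}$ and $\scalarp{\nu,\cdot}\le0$ on $S$. So the closed convex cone $T$ generated by $S$ is neither $\{0\}$ nor $X$.

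The boxes depend continuously on the set, so $S$ satisfies \eqref{eq:box}. Letting $\eta\to0$ gives $\Bx_0^\cA(S)\subset T$. Let $(e_i)$ be the basis dual to $\cA$. Because $0\in S$, we have $\scalarp{a_i,w}e_i\in\Bx_0^\cA(S)$ for every $w\in S$. Hence $T$ is invariant under the projections $w\mapsto\scalarp{a_i,w}e_i$, and
\[
T=T_1+\dots+T_n,\qquad T_i=T\cap\R e_i .
\]
The same holds for the basis dual to $\cB$.

Consequently both $\operatorname{span}T$ and $T\cap(-T)$ are spanned by a subset of each dual basis. Their orthogonal complements are spanned by a subset of each of $\cA$ and $\cB$. General position forces $\operatorname{span}T=X$ and $T\cap(-T)=\{0\}$. Thus all the $T_i$ are rays, and they are the extreme rays of $T$. The same is true for $\cB$, so the line $\R e_1$ is spanned by a vector of each dual basis. Since $n\ge2$, its orthogonal complement contradicts general position.
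\end{proof}

\begin{theorem}[Characterization of linear convergence]\label{thm:main}
Let $\cA,\cB$ be two bases in general position. The following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\nabla\phi$ is locally quasiconformal.
\item For every compact $G\subset U$ and every $\gamma\in\left]0,1\right]$ there is $\sigma<1$ such that each of \textbf{C1}--\textbf{C3} has rate $\sigma$ whenever the problem is $\gamma$-regular on $X$, $C\cap G\ne\varnothing$, and $x_0\in G$.
\item Every point of $U$ has a neighborhood on which $\cA$ and $\cB$ are contractive.
\end{enumerate}
If $U=X$, the global versions are also equivalent: $\nabla\phi$ is $K$-quasiconformal on $X$ for some $K$; the rate in {\rm(b)} can be chosen independently of $G$; $\cA$ and $\cB$ are contractive on $X$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:suff} gives (a)$\Rightarrow$(b) in both versions. The regularity constant of \eqref{eq:hyper} does not depend on $x_\star$, so (b)$\Rightarrow$(c) with $N=1$. It remains to show that, if both bases are contractive on an open set $O$, then $\nabla\phi$ is $K$-quasiconformal on $O$ for some $K$. We may use the same $N$ and $\sigma$ for both bases. Let $\kappa$ be given by Lemma~\ref{lm:box} for
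\[
\Gamma_\eta=(1+1/\eta)^N/(1-\sigma)\ge1,
\]
and fix a compact set $G\subset O$.

\emph{Step 1.} For small $\varepsilon>0$, the minimum of $D(x+w,x)$ over $x\in G$ and $\norm w=\varepsilon$ is positive. By convexity, $S(x,s)$ therefore shrinks to $\{0\}$ as $s\to0$, uniformly in $x\in G$. So there is $s_0>0$ such that $x+\Bx_0(S(x,s))\subset O$ for both bases, all $x\in G$, and all $s\in\left]0,s_0\right]$.

For such $x$ and $s$, let $w_\star\in\Bx_\eta(S(x,s))$, in either basis. Apply contractivity and Lemma~\ref{lm:trap} to $x_0=x$ and $x_\star=x+w_\star$. They give $D(x+w_\star,x)\le\Gamma_\eta s$. By convexity $w_\star/\Gamma_\eta\in S(x,s)$. Thus $S(x,s)$ satisfies \eqref{eq:box}.

\emph{Step 2.} Apply Lemma~\ref{lm:box} with $s=D(x+v,x)$. For all sufficiently small $v$ and all $x\in G$,
\[
\kappa\norm u\le\norm v\ \Rightarrow\ D(x+u,x)\le D(x+v,x).
\]
Let $e,e'$ be unit vectors. Adding these inequalities for $(u,v)=\pm(\delta e,\kappa\delta e')$ gives
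\[
\phi(x+\delta e)+\phi(x-\delta e)-2\phi(x)\le\phi(x+\kappa\delta e')+\phi(x-\kappa\delta e')-2\phi(x).
\]
Divide by $\delta^2$, integrate against a nonnegative test function supported in $G$, and let $\delta\to0$. Since $G$ was arbitrary, \eqref{eq:qc} holds on $O$ with $K=\kappa^2$.
\end{proof}

\section{Convergence of the method of Bregman projections for a fixed affine problem}\label{sec:affine}

Theorem~\ref{thm:main} concerns rates that persist when the solution moves. We now fix the solution, and we no longer assume quasiconformality.
\begin{enumerate}[label=\textbf{H1}]
\item The sets $C_i$ are affine and $x_0\in U\setminus C$.
\end{enumerate}
Let $V=(C-C)^\perp$, $V_i=(C_i-C_i)^\perp\subset V$, $x_\star=P_C(x_0)$, and $y_\star=\nabla\phi(x_\star)$. Define
\begin{equation}
f(u)=\phi^*(y_\star+u)-\phi^*(y_\star)-\scalarp{x_\star,u},\qquad u\in V.
\end{equation}
By Fact~\ref{fact}, $P_C(x)=x_\star$ if and only if $u=\nabla\phi(x)-y_\star\in V$. In the variable $u$, projecting onto $C_i$ means minimizing $f$ on $u+V_i$, and
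\begin{equation}\label{eq:dual}
D_C(x)=f(u),\qquad D_{C_i}(x)=f(u)-\min_{u+V_i}f .
\end{equation}
Until they reach $C$, the iterates stay in $Z=\{x\in U\mid P_C(x)=x_\star,\ 0<D_C(x)\le D_C(x_0)\}$. Set
\begin{equation}
\begin{aligned}
&\rho(t)=\sup\{1-\M[D_{C_i}(x)]/t\mid x\in Z,\ D_C(x)=t\},\\
&\sigma(x_0)=\sup_{0<t\le D_C(x_0)}\rho(t),\qquad\sigma_\star=\limsup_{t\to0}\rho(t).
\end{aligned}
\end{equation}
Thus $\rho(t)$ is the worst one-step factor at level $t$ for \textbf{C1} and \textbf{C2}, and it bounds that of \textbf{C3}. The number $\sigma(x_0)$ is the global rate defined in \cite{KS}, and $\sigma_\star$ is the local rate. We have
\begin{equation}\label{eq:locglob}
\sigma(x_0)<1\ \Leftrightarrow\ \sigma_\star<1.
\end{equation}
Indeed, $u\mapsto\min_{u+V_i}f$ is convex and finite on the open set $\dom f$, hence continuous there. So $\M[D_{C_i}(\cdot)]$ is lower semicontinuous and positive on each compact set $\{x\in Z\mid D_C(x)\ge\varepsilon\}$.

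\subsection{All families with a given solution set}

For $z\notin C$, let $\nu(z)$ be the orthogonal projection of $z-x_\star$ onto $V$, normalized to unit length.

\begin{proposition}\label{prop:angle}
Fix $\phi$, $C$, and $x_0$. Then $\sigma(x_0)<1$ for every affine instance of Problem~\ref{P1} with solution set $C$ if and only if, for all sequences $(z_k)$ in $Z$ and $(z'_k)$ in $X$,
\begin{equation}\label{eq:angle}
D(z'_k,z_k)/D_C(z_k)\to0\ \Rightarrow\ \nu(z'_k)-\nu(z_k)\to0.
\end{equation}
The same holds for Problem~\ref{P2}.
\end{proposition}
\begin{proof}
The premise of \eqref{eq:angle} implies $z'_k\notin C$ for large $k$. Assume \eqref{eq:angle} and $\sigma(x_0)=1$. Then $\M[D_{C_i}(z_k)]/D_C(z_k)\to0$ for some $z_k\in Z$. Along a subsequence, $\nu(z_k)\to\nu$ and $D_{C_i}(z_k)/D_C(z_k)\to0$ for almost all $i$. Taking $z'_k=P_{C_i}(z_k)$, for which $\nu(z'_k)\perp V_i$, we get $\nu\perp V_i$ for almost all $i$. So $x_\star+\nu\in C$, which is impossible for a unit vector of $V$.

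Conversely, if \eqref{eq:angle} fails, we may assume that $\nu(z_k)\to\nu$ and $\nu(z'_k)\to\nu'\ne\nu$. The open set $\{a\in V\mid\scalarp{a,\nu}>0>\scalarp{a,\nu'}\}$ contains $\nu-\nu'$, so it contains a basis $(a_i)$ of $V$. The hyperplanes $C_i=x_\star+a_i^\perp$ intersect in $C$, and for large $k$ each meets $[z_k,z'_k]$. By convexity $D_{C_i}(z_k)\le D(z'_k,z_k)$. Hence $\sigma(x_0)=1$ in both problems, with $\mu$ uniform in the second.
\end{proof}

\subsection{A rank criterion and the exact local rate}

When \eqref{eq:angle} fails, the answer depends on the family. We replace the second order expansion of $\phi^*$ by one that allows different orders in different directions.
\begin{enumerate}[label=\textbf{H2}]
\item There are a decomposition $V=E_1\oplus\dots\oplus E_m$, with projections $\Pi_l$, and exponents $1<q_1<\dots<q_m$ such that, with $\Lambda_t=\sum_lt^{1/q_l}\Pi_l$,
\[
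(\forall w\in V)\qquad g_t(w):=f(\Lambda_tw)/t\to g(w)\quad\text{as }t\downarrow0,
\]
where $g$ is finite, differentiable, and positive on $V\setminus\{0\}$.
\end{enumerate}
Some $E_l$ may be $\{0\}$. The function $g$ is convex and coercive. Define
\begin{equation}
\begin{aligned}
&F_l=E_l\oplus\dots\oplus E_m,&&W_i=\textstyle\bigoplus_l\Pi_l(V_i\cap F_l),\\
&\delta_i(w)=g(w)-\min_{w+W_i}g,\qquad&&\gamma_\star=\min_{g(w)=1}\M[\delta_i(w)].
\end{aligned}
\end{equation}
The last minimum is attained because each $\delta_i$ is continuous. The rank condition is the following.
\begin{enumerate}[label=\textbf{R}]
\item For every $l$, no proper subspace of $F_l$ contains $V_i\cap F_l$ for almost all $i$.
\end{enumerate}
For finite $I$ it reads $F_l=\sum_i(V_i\cap F_l)$ for all $l$. It always holds for $l=1$.

\begin{lemma}\label{lm:limit}
Under \textbf{H1} and \textbf{H2} the following hold as $t\downarrow0$.
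\begin{enumerate}
\item $g_t\to g$ uniformly on bounded sets, and the sets $\{g_t\le1\}$ eventually lie in a fixed ball $\{\norm\cdot\le R\}$. If $g(w)=1$, there are $w_t\to w$ with $g_t(w_t)=1$.
\item The orthogonal projector $Q_{i,t}$ onto $\Lambda_t^{-1}V_i$ converges to the one onto $W_i$.
\item Let $t_k\to0$, $w_k\to w$, $g_{t_k}(w_k)=1$, and $z_k=\nabla\phi^*(y_\star+\Lambda_{t_k}w_k)$. Then $D_{C_i}(z_k)/t_k\to\delta_i(w)$ for every $i$. If $m=1$, the convergence is uniform in $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): On each bounded set the $g_t$ are eventually finite and convex, so the convergence is uniform \cite[Theorem~10.8]{ROC}. Choose $R$ with $g\ge2$ on the sphere of radius $R$; the second claim follows by convexity. If $g(w)=1$ and $0<\varepsilon<1$, then $g((1-\varepsilon)w)<1<g((1+\varepsilon)w)$. The intermediate value theorem then provides $w_t$.

(ii): The kernel of $\Pi_l$ on $V_i\cap F_l$ is $V_i\cap F_{l+1}$, where $F_{m+1}=\{0\}$. For each $l$, lift a basis of $\Pi_l(V_i\cap F_l)$ to $V_i\cap F_l$. Together the lifts form a basis of $V_i$. For a lift $v\in F_l$,
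\[
t^{1/q_l}\Lambda_t^{-1}v=\sum_{j\ge l}t^{1/q_l-1/q_j}\Pi_jv\to\Pi_lv .
\]
So a basis of $\Lambda_t^{-1}V_i$ converges to a basis of $W_i$.

(iii): By \eqref{eq:dual} and (i), $D_{C_i}(z_k)/t_k=1-\min_{\norm v\le2R}g_{t_k}(w_k+Q_{i,t_k}v)$ for large $k$. Pass to the limit using (i) and (ii). If $m=1$, then $Q_{i,t}$ does not depend on $t$, which gives uniformity.
\end{proof}

In particular, $\delta_i(w)$ is measurable in $i$ when $g(w)=1$.

\begin{theorem}[Exact local rate and rank criterion]\label{thm:affine}
Suppose that \textbf{H1} and \textbf{H2} hold.
\begin{enumerate}
\item $\sigma_\star\le1-\gamma_\star$. Moreover, $\gamma_\star>0$ if and only if \textbf{R} holds. In that case \textbf{C1}--\textbf{C3} have the global rate $\sigma(x_0)<1$.
\item Suppose that the problem is stochastic, or that $I$ is finite, or that $m=1$. Then $\lim_{t\to0}\rho(t)=1-\gamma_\star$, and $\sigma(x_0)<1$ if and only if \textbf{R} holds.
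\item Suppose that $I$ is finite and \textbf{R} fails. For all $N\in\N$ and $\varepsilon>0$ there are points $x\in Z$, arbitrarily close to $x_\star$, from which any $N$ projections lead to a point $x'$ with $D_C(x')\ge(1-\varepsilon)D_C(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Take $z_k\in Z$ with $t_k=D_C(z_k)\to0$ and $\M[D_{C_i}(z_k)]/t_k\to1-\sigma_\star$. After passing to a subsequence, Lemma~\ref{lm:limit}(iii) applies with some $w$ such that $g(w)=1$. Fatou's lemma, or its analogue for suprema, gives $1-\sigma_\star\ge\M[\delta_i(w)]\ge\gamma_\star$.

Next, $\delta_i(w)=0$ if and only if the differential $dg(w)$ vanishes on $W_i$. On $\{g=1\}$ this differential is nonzero. Conversely, any nonzero linear functional on $V$ is a multiple of $dg(w)$ at a point $w$ where it attains its maximum over $\{g\le1\}$. Thus $\gamma_\star=0$ if and only if a nonzero functional on $V$ vanishes on almost all $W_i$.

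Let $\psi$ be such a functional and choose $l$ with $\psi|_{E_l}\ne0$. Then $\psi\circ\Pi_l$ is nonzero on $F_l$ and vanishes on almost all $V_i\cap F_l$, so \textbf{R} fails. Conversely, let $\psi\ne0$ be a functional on $F_l$ that vanishes on almost all $V_i\cap F_l$. Let $j\ge l$ be the largest index with $\psi|_{F_j}\ne0$. Then $\psi=\psi\circ\Pi_j$ on $F_j$. So $\psi\circ\Pi_j$ is a nonzero functional on $V$ that vanishes on almost all $W_i$, and $\gamma_\star=0$. The last assertion follows from \eqref{eq:descent} and \eqref{eq:locglob}.

(ii): Let $w$ attain $\gamma_\star$ and take $w_t$ from Lemma~\ref{lm:limit}(i). In each of the three cases the limit in Lemma~\ref{lm:limit}(iii) commutes with $\M$. In the stochastic case this is dominated convergence, as the ratios lie in $[0,1]$. Hence $\liminf_{t\to0}\rho(t)\ge1-\gamma_\star$. Combine this with (i) and \eqref{eq:locglob}.

(iii): Let $\psi\ne0$ vanish on all $W_i$ and let $w$ maximize $\psi$ on $\{g\le1\}$. Start from $\nabla\phi^*(y_\star+\Lambda_tw_t)$. In the variable $\Lambda_t^{-1}u$ the iterates stay in $\{g_t\le1\}$, and each step lies in some $\Lambda_t^{-1}V_i$. So each step changes $\psi$ by at most $2R\max_i\norm{\psi\circ Q_{i,t}}$, which tends to $0$. Let $w'_t$ be the $N$-th iterate under an arbitrary control. Every cluster point $w'$ of $w'_t$ as $t\to0$ satisfies $g(w')\le1$ and $\psi(w')=\psi(w)$. A maximizer of $\psi$ cannot be an interior point, so $g(w')=1$. Hence $g_t(w'_t)\to1$, which is the claim.
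\end{proof}

\begin{proposition}\label{prop:H2}
Assumption \textbf{H2} holds in each of the following cases.
\begin{enumerate}[label={\rm(\alph*)}]
\item $H=\nabla^2\phi^*(y_\star)$ exists and is positive definite on $V$. Then $m=1$, \textbf{R} holds, and
\[
\gamma_\star=\min\{\M[\norm{Q_iv}^2]\mid v\in H^{1/2}V,\ \norm v=1\},
\]
where $Q_i$ is the orthogonal projector onto $H^{1/2}V_i$. This is the constant of \cite{KS}.
\item $\phi^*$ is real analytic near $y_\star$. Then the $F_l$ are the distinct nonzero spaces among $\{u\in V\mid f(su)=O(\abs s^q)\text{ as }s\to0\}$, $q\ge2$.
\item $\phi=\norm\cdot_p^p/p$ on $\R^n$, with $1<p<\infty$ and $p\ne2$. Then $m=2$ and $F_2=V\cap X_2$. Here $X_2$ consists of the vectors vanishing on the support of $x_\star$ if $p<2$, and off that support if $p>2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a): Take $q_1=2$. Then $g(w)=\norm{H^{1/2}w}^2/2$ and $\delta_i(w)=\norm{Q_iH^{1/2}w}^2/2$.

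(b): The argument follows the idea of \cite{SCH}. The sets in the statement are subspaces, since $0\le2f(s(u+v))\le f(2su)+f(2sv)$. For $u\ne0$, the analytic function $s\mapsto f(su)$ vanishes to a finite order at least $2$. So only finitely many orders $q_1<\dots<q_m$ occur. Let $F_l$ correspond to $q_l$, and let $E_l$ be a complement of $F_{l+1}$ in $F_l$. Convexity gives
\[
0\le f(\Lambda_tw)\le\frac1m\sum_lf(mt^{1/q_l}\Pi_lw)=O(t).
\]
Taylor's formula of order $q_m$ gives $f(\Lambda_tw)=\sum_{\alpha\le1}t^\alpha P_\alpha(w)+o(t)$, with finitely many polynomials $P_\alpha$. Hence $P_\alpha=0$ for $\alpha<1$, and $g=P_1$ is a nonnegative convex polynomial. It is positive on each $E_l\setminus\{0\}$.

The zero set of $g$ is a subspace, because it is convex and a polynomial vanishing on $[0,w]$ vanishes on $\R w$. This subspace is invariant under the diagonalizable operators $\Lambda_t$, since $g\circ\Lambda_t=tg$. If it were nonzero, it would contain a nonzero vector of some $E_l$. So it is $\{0\}$.

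(c): Let $q=p/(p-1)$ and let $J$ be the support of $x_\star$. Let $\widetilde\Lambda_t$ multiply the coordinates in $J$ by $t^{1/2}$ and the others by $t^{1/q}$. With $f$ extended to $\R^n$ by the same formula, we have, locally uniformly,
\[
f(\widetilde\Lambda_tw)/t\to\tilde g(w)=\frac{q-1}2\sum_{j\in J}\abs{y_{\star,j}}^{q-2}w_j^2+\frac1q\sum_{j\notin J}\abs{w_j}^q .
\]
Put $q_1=\min\{2,q\}$, $q_2=\max\{2,q\}$, and $E_2=V\cap X_2$. Let $E_1$ be a complement of $E_2$ in $V$, and let $Q$ be the orthogonal projector onto $X_2^\perp$. Then $\widetilde\Lambda_t^{-1}\Lambda_t\to T=Q\Pi_1+\Pi_2$, which is injective on $V$. So \textbf{H2} holds with $g=\tilde g\circ T$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Entropies and functions with singular curvature}

Suppose that $\phi$ is $C^2$ with positive definite Hessian on $U$, as are the Boltzmann--Shannon, Burg, and Fermi--Dirac entropies. Then $\nabla\phi$ is locally quasiconformal. The algorithm does not depend on the scalar product, so near $z\in C\cap U$ we may use the one given by $\nabla^2\phi(z)$. In that metric $K'$ and $c_{K'}$ can be taken arbitrarily close to $1$. Theorem~\ref{thm:suff}(iii) then gives the local rate $1-\gamma'+\varepsilon$ for every $\varepsilon>0$, with $\gamma'$ the regularity constant in the Hessian metric. This extends the local rate of \cite{KS} to convex sets. It applies, for instance, to finding a multimarginal transport plan under capacity constraints, when a positive feasible plan exists.

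The gradient of $\norm{\cdot-z}^p$, with the Euclidean norm and $1<p<\infty$, is $K$-quasiconformal on $X$ for $K=\max\{p-1,1/(p-1)\}$. Condition \eqref{eq:qc} is preserved by sums and locally uniform limits. So Theorem~\ref{thm:suff}(iv) applies with $K'=2$ to $\phi=\sum_j2^{-j}\norm{\cdot-z_j}^{3/2}$, where $(z_j)$ is dense and $\norm{z_j}\le j$. The gradient of this function is not Lipschitz on any open set.

For separable functions a single test matrix is enough.

\begin{corollary}
Let $\phi(x)=\sum_j\varphi_j(x_j)$ and let $A$ be an invertible matrix without zero entries. The rows of $A$ are contractive near every point of $U$ if and only if every $\varphi_j'$ is locally bi-Lipschitz.
\end{corollary}
\begin{proof}
The canonical basis is contractive, since $n$ projections reach $x_\star$. By Theorem~\ref{thm:main}, the first property is therefore equivalent to local quasiconformality. Test \eqref{eq:qc} on a box with product functions. For $i\ne j$, this bounds every difference quotient of $\varphi_i'$ by $K$ times every difference quotient of $\varphi_j'$. These quotients are positive and finite, so they are bounded above and away from zero. The converse is immediate.
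\end{proof}

\subsection{Bregman--Kaczmarz methods with $p$-norms}

\begin{corollary}
Let $A\in\R^{r\times n}$, $2\le r\le n$, have no zero entry and no zero $r\times r$ minor. Apply the method to the rows of $Ax=b\ne0$, with $\phi=\norm\cdot_p^p/p$, $x_0=0$, and positive probabilities in the stochastic case. Let $s$ be the number of nonzero entries of $x_\star$.
\begin{enumerate}
\item If $1<p<2$, then $\sigma(x_0)<1$ if and only if $s\ge r$. This holds for every $b\neq0$ if and only if $n\ge2r-1$.
\item If $p>2$, then $\sigma(x_0)<1$ if and only if $s=n$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use Theorem~\ref{thm:affine}(ii) and Proposition~\ref{prop:H2}(c). If $X_2\ne\R^n$, no row lies in $X_2$, so \textbf{R} means $V\cap X_2=\{0\}$. For $p<2$ this is equivalent to $s\ge r$. The vector $y_\star$ has the same support as $x_\star$, and it ranges over $V\setminus\{0\}$ as $b$ varies. So the least possible $s$ is $n-r+1$, which proves (i). For $p>2$ we have $0\ne y_\star\in V\cap X_2$, so \textbf{R} holds exactly when $X_2=\R^n$.
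\end{proof}

The last example shows the failure of \textbf{R} along an explicit trajectory.

\begin{example}\label{ex:counter}
On $\R^2$ let $\phi=\frac34\norm\cdot_{4/3}^{4/3}$ and $C_\epsilon=\{z\mid z_1+\epsilon z_2=1\}$ for $\epsilon=\pm1$. Then $\phi^*=\frac14\norm\cdot_4^4$, $x_\star=y_\star=(1,0)$, and $\nabla^2\phi^*(y_\star)=\operatorname{diag}(3,0)$. The hypotheses of \cite[Theorems 4.5, 4.9, and 4.13]{KS} hold; see Proposition 4.1(d) there.

Projecting $(1-\epsilon s^3,s^3)\in C_\epsilon$ onto $C_{-\epsilon}$ preserves $y_2+\epsilon y_1$, where $y$ is the gradient of $\phi$. So the image is $(1+\epsilon\tilde s^3,\tilde s^3)$, where
\[
\tilde s+\epsilon(1+\epsilon\tilde s^3)^{1/3}=s+\epsilon(1-\epsilon s^3)^{1/3}.
\]
The left side increases with $\tilde s$, and expanding gives $\tilde s=s-\frac23s^3+O(s^5)$. Hence $\tilde s^{-2}=s^{-2}+\frac43+O(s^2)$. Start on one of the lines with a small $s_0>0$. The greedy method alternates between the lines, so $s_k^2\sim3/(4k)$ and
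\[
D_C(x_k)=\tfrac14s_k^4+O(s_k^6)\sim\frac{9}{64k^2}.
\]
Any other control only inserts steps that leave the point fixed, so no control converges linearly. The argument of \cite{KS} breaks at the relative error estimate in their Fact 2.1(xi), which can fail for directions close to the kernel of a singular Hessian.
\end{example}

\section{Conclusion and future work}

Locally uniform linear convergence of Bregman projections is equivalent to local quasiconformality of $\nabla\phi$, and it can be tested on two matrices. For a fixed affine problem with a weighted homogeneous principal part, the Q-linear rate is governed by a rank condition.

Some questions remain open. We have not optimized $c_K$. Remark~\ref{rmk:sharp} concerns the one-step factor, and we do not know the sharp dependence on $\gamma$ of the total number of iterations. Finally, our analysis does not cover problems whose solutions all lie on the boundary of $\dom\phi$.

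\begin{thebibliography}{99}\small
\bibitem{AIMM} W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos, The rate of convergence of Bregman proximal methods: local geometry vs.\ regularity vs.\ sharpness, arXiv:2211.08043.
\bibitem{BM} C. Bargetz, E. Medjic, On the rate of convergence of iterated Bregman projections and of the alternating algorithm, arXiv:1905.00605.
\bibitem{BB96} H. H. Bauschke, J. M. Borwein, On projection algorithms for solving convex feasibility problems, \emph{SIAM Rev.} 38 (1996), 367--426.
\bibitem{BB97} H. H. Bauschke, J. M. Borwein, Legendre functions and the method of random Bregman projections, \emph{J. Convex Anal.} 4 (1997), 27--67.
\bibitem{BBL} H. H. Bauschke, J. M. Borwein, W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, \emph{Math. Program.} 86 (1999), 135--160.
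\bibitem{BRE} L. M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, \emph{USSR Comput. Math. Math. Phys.} 7 (1967), 200--217.
\bibitem{GMMN} R. M. Gower, D. Molitor, J. Moorman, D. Needell, On adaptive sketch-and-project for solving linear systems, \emph{SIAM J. Matrix Anal. Appl.} 42 (2021), 954--989.
\bibitem{KS} V. Kostic, S. Salzo, The method of Bregman projections in deterministic and stochastic convex feasibility problems, arXiv:2101.01704 (2021). Our references are to this version.
\bibitem{KM} L. V. Kovalev, D. Maldonado, Mappings with convex potentials and the quasiconformal Jacobian problem, \emph{Illinois J. Math.} 49 (2005), 1039--1060.
\bibitem{LDY} V. Leplat, Z. Dong, J. Yin, A unified framework for randomized row-action methods for structured data fitting and constraint geometry, arXiv:2610.14764.
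\bibitem{LW} D. A. Lorenz, M. Winkler, Minimal error momentum Bregman-Kaczmarz, arXiv:2307.15435.
\bibitem{NRP} I. Necoara, P. Richt\'arik, A. Patrascu, Randomized projection methods for convex feasibility problems: conditioning and convergence rates, arXiv:1801.04873.
\bibitem{PEY} G. Peyr\'e, Robust sublinear convergence rates for iterative Bregman projections, arXiv:2602.01372.
\bibitem{ROC} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{SL} F. Sch\"opfer, D. A. Lorenz, Linear convergence of the randomized sparse Kaczmarz method, arXiv:1610.02889.
\bibitem{SCH} H. Schulz, Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, \emph{Indiana Univ. Math. J.} 40 (1991), 1267--1275.
\bibitem{TNL} L. Tondji, I. Necoara, D. A. Lorenz, Acceleration and restart for the randomized Bregman-Kaczmarz method, arXiv:2310.17338.
\bibitem{WAN} G. Wang, Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis, arXiv:2606.28973.
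\bibitem{ZCWZ} L. Zhang, H. Chen, H. Wang, H. Zhang, Stochastic block Bregman projection with Polyak-like stepsize for possibly inconsistent convex feasibility problems, arXiv:2603.29348.
\end{thebibliography}

\end{document}
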